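# Secure Filtering against Sparse Spatio-Temporal Attacks under Arbitrary Deterministic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for a continuous linear time-invariant system with $n$ states and nondegenerate Gaussian process noise, whose $m$ sensors sample at arbitrary deterministic times. On a fixed unknown set of at most $p<m/2$ sensors, measurements and time-stamps may be altered, deleted, or fabricated. We prove that an error bounded in probability, uniformly over time and attacks, is achievable if and only if a sampled Hautus-type condition holds. One estimator, which does not know the schedule, achieves it in all such cases. Without attacks, this estimator returns the Kalman estimate at any given time with a prescribed probability $1-\delta$. It runs $m+1$ Kalman filters and, for almost every state matrix, a fusion step of $O(mn^4+m^3n)$ arithmetic operations. When only the largest sampling gap of each sensor is specified, the condition reduces to a sharp Nyquist-type test.

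## I. Introduction

Sensors in power grids and other large cyber-physical systems rarely share a sampling clock. Each reports a value together with a time-stamp, and an intruder can falsify both. An operator therefore needs to know which sampling patterns permit secure estimation, and how to estimate when they do.

For periodic synchronous sampling, the answer is well understood. Exact reconstruction under $p$ corrupted sensors requires $2p$-sparse observability [3], [4]. Bounded error requires $2p$-sparse detectability, and a combinatorial bank of observers attains this limit [5]. Decomposing the Kalman filter (KF) into local estimators avoids the bank [6]. That approach reaches the detectability limit when the unstable eigenvalues have geometric multiplicity one [7], and it has a time-varying version [8]. Reconstruction is NP-hard in general, but it splits over generalized eigenspaces [9].

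Less is known for irregular sampling. Without attacks, one has uniform detectability theory [10] and observability criteria based on sample density [11]. With attacks, Gootzen and Chong [12] give sufficient matrix inequalities for Lur'e systems under synchronous non-uniform sampling.

The closest work is that of Li, Nguyen, Teixeira, Mo, and Johansson [1], [2], who introduced the spatio-temporal attack model. The main result of [1], its Theorem 3, bounds the distance from an $\ell_1$-regularized fusion estimate to the attack-free KF estimate, independently of the attack. It assumes bounded sampling gaps, non-pathological differences of sampling times, $2p$-sparse observability, and geometric multiplicity one for all eigenvalues. These conditions are not necessary for a uniformly bounded error. Section V shows that they are not sufficient either.

This paper replaces all four assumptions by one exact condition. For a fixed corrupted set, a deterministic schedule, and nondegenerate process noise, the contributions are as follows.

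1. A secure estimator exists if and only if the system is *$2p$-sparse sampled detectable* (Corollary 1). Unbounded gaps, pathological sampling, and arbitrary Jordan structure are all allowed.
2. A single estimator is secure for every such schedule, and it recovers the KF with high probability when there is no attack (Theorems 2 and 3). Its cost is exponential only in a spectral width $g$, which is at most two for almost every state matrix.
3. Suppose that sensor $i$ has gaps at most $T_i$. Security is possible for all such schedules exactly when each eigenvector with eigenvalue $\lambda$, $\operatorname{Re}\lambda\ge0$, is seen by $2p+1$ sensors with $T_i|\operatorname{Im}\lambda|<\pi$ (Theorem 4). In that case $g$ can be taken to be at most twice the largest geometric multiplicity.

To our knowledge, no earlier work gives an exact condition for arbitrary schedules together with an estimator that attains it without searching over the possible corrupted sets.

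Several ingredients are borrowed. One observer per sensor is used in [13], and decoding mode by mode in [9]. Successive decoding, and the role of eigenvalues with equal growth rate, appear in intermittent Kalman filtering [14]. Keeping the points that lie in all but $p$ sets goes back to Marzullo [15]; see also [16], [17]. The aim of recovering the KF comes from [1], [6], [7]. The lower bound uses the standard splitting of $2p$ sensors into two attacks [3], [5], and the proof of Theorem 4 adapts a classical sampling argument in the tradition of Beurling [18].

*Notation:* The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced matrix norm. The spectrum of $A$ is $\operatorname{sp}(A)$, and $\mathrm i$ is the imaginary unit. A maximum over the empty set is zero. Parentheses indicate continuous time, and $[k]$ indicates discrete time.

## II. Problem Formulation

This section specifies the system, the attacker, and the estimation goal.

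### A. Systems with asynchronous measurements

Consider

$$
dx(t)=Ax(t)\,dt+dw(t),\qquad y_i(s)=C_ix(s)+v_i(s),\quad s\in\Gamma_i, \tag{1}
$$

where $x(t)\in\mathbb R^n$, $y_i(s)\in\mathbb R$, and $i\in\mathcal I=\{1,\dots,m\}$. The matrix with rows $C_i$ is $C$. The process $w$ is a Brownian motion with covariance $Qt$, and $x(0)\sim\mathcal N(0,\Sigma)$. The vectors $v(s)\sim\mathcal N(0,R(s))$ are independent at distinct times. The initial state and the two noises are mutually independent, and all model matrices are known.

**Assumption 1.** $Q\succ0$, and $0\preceq R(s)\preceq\bar R$ for all $s$. Each $\Gamma_i\subset[0,\infty)$ is deterministic and has finitely many points in every bounded interval.

This assumption is in force throughout. We call $(\Gamma_1,\dots,\Gamma_m)$ the *schedule*. At each $s\in\Gamma_i$, sensor $i$ delivers the triple $(i,s,y_i(s))$.

### B. Spatio-temporal false data attacks

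Fix an integer $p\ge0$ with $m\ge2p+1$.

**Definition 1.** A *$p$-sparse attack* selects a fixed set $\mathcal C\subset\mathcal I$ of at most $p$ sensors and replaces their streams by arbitrary streams, with finitely many triples delivered in bounded time. The replacement may depend on the entire realization of the state and the noises. Sensors outside $\mathcal C$ are called *honest*.

This includes the four attacks of [1] and their combinations: false-data injection, time-stamp manipulation, denial-of-service, and false-data generation.

### C. Secure state estimation problem

**Definition 2.** An estimator computes $\check x(t)$ from the triples received up to time $t$. It is *secure* if

$$
\lim_{M\to\infty}\ \sup_{t\ge0}\ \sup_{p\text{-sparse attacks}}\ \mathbb P\big(|\check x(t)-x(t)|\ge M\big)=0 .
$$

We prove impossibility for this weak notion. Our estimator satisfies a stronger, pathwise bound.

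## III. Asynchronous Sampled-Data KFs and a Decomposition of the State

This section concerns authentic data only. We introduce local filters, state the sampling condition, and show what the filters reveal under it.

### A. Asynchronous sampled-data KFs

Let $\hat x(t)$ and $P(t)$ be the conditional mean and covariance of $x(t)$ given all samples up to $t$. They are computed by the sampled-data KF [1, Sec. III-A]. Let $\hat x_i(t)$ and $P_i(t)$ come from the same filter fed by sensor $i$ alone. The matrices $P_i(t)$ may be unbounded in time. Define

$$
\|\zeta\|_{i,t}^2=\zeta^\top(P_i(t)+I)^{-1}\zeta,\qquad N(t)=\max_{i\in\mathcal I}\|x(t)-\hat x_i(t)\|_{i,t}. \tag{2}
$$

### B. Sparse sampled detectability

A *clustering* is an ordered partition $\Lambda_1,\Lambda_2,\dots$ of $\{\lambda\in\operatorname{sp}(A):\operatorname{Re}\lambda\ge0\}$ with the following properties. Each $\Lambda_a$ is closed under conjugation, its elements have a common real part $\sigma_a$, and $\sigma_1\le\sigma_2\le\cdots$.

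Let $U_a\subset\mathbb R^n$ be spanned by the real and imaginary parts of the eigenvectors belonging to $\Lambda_a$. Generalized eigenvectors are not included. Let $U_a'$ be the sum of the spaces $U_{a'}$ with $a'>a$ and $\sigma_{a'}=\sigma_a$. The *width* of the clustering is $g=\max\{1,\max_a\dim U_a\}$.

Two clusterings are of particular interest.

- The *coarse* clustering has one cluster for each real part, so that $U_a'=\{0\}$.
- The *fine* clustering has clusters $\{\lambda,\bar\lambda\}$. Those with equal real part are listed by decreasing $|\operatorname{Im}\lambda|$.

The visibility of $u\in\mathbb R^n$ to sensor $i$ in the window $[t,t+T]$ is

$$
\langle u\rangle_{i,t,T}=\max\big\{|C_ie^{A(s-t)}u| : s\in\Gamma_i\cap[t,t+T]\big\}.
$$

**Definition 3.** The schedule *resolves* a clustering if there are $T,c>0$ such that, for all $t\ge0$, all $a$, and all $u\in U_a$, at least $2p+1$ sensors $i$ satisfy

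$$
\inf_{u'\in U_a'}\langle u+u'\rangle_{i,t,T}\ge c|u|. \tag{3}
$$

The system is *$2p$-sparse sampled detectable* if the schedule resolves the coarse clustering.

For the coarse clustering, (3) simply reads $\langle u\rangle_{i,t,T}\ge c|u|$. The $2p+1$ sensors may depend on both $t$ and $u$.

### C. Block decomposition of the state

Fix a clustering. Write $A=S+Z$, where $S$ is semisimple, $Z$ is nilpotent, both are real, and $SZ=ZS$. Let $V_a$ be the real generalized eigenspace of $\Lambda_a$, so that $U_a=V_a\cap\ker Z$. On $V_a$, the matrix $S-\sigma_aI$ is semisimple with imaginary spectrum. Hence there is $b_0\ge1$ with

$$
b_0^{-1}|u|\le|e^{(S-\sigma_aI)s}u|\le b_0|u|\qquad(u\in V_a,\ s\in\mathbb R). \tag{4}
$$

For $j\ge1$, choose a complement $W_{a,j}$ of $V_a\cap\ker Z^{j-1}$ in $V_a\cap\ker Z^j$. Then $Z^{j-1}$ maps $W_{a,j}$ injectively into $U_a$, so $\dim W_{a,j}\le g$.

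Split the stable subspace of $A$ into a direct sum of lines, and list these first. Then list the nonzero $W_{a,j}$ by increasing $\sigma_a$, breaking ties by decreasing $j$ and then by increasing $a$. This decomposes $\mathbb R^n$ into $L\le n$ *blocks* of dimension at most $g$.

From now on we use coordinates adapted to these blocks, also in (2). This change affects only constants. We write $[x]_\ell$ for block $\ell$ of $x$.

**Lemma 1.**

(a) Both $\|x(t)-\hat x_i(t)\|_{i,t}^2$ and $\|\hat x(t)-\hat x_i(t)\|_{i,t}^2$ are stochastically dominated by $\chi_n^2$.

(b) For each $\tau>0$ there is a constant $\beta(\tau)$, independent of $i$, $t$, and the schedule, such that for every $\zeta\in\mathbb R^n$ the quantity $\beta(\tau)\|\zeta\|_{i,t}$ bounds each of the following:

- $|C_ie^{A(s-t)}\zeta|$, for $s\in\Gamma_i\cap[t-\tau,t]$;
- $|[\zeta]_\ell|$, for every stable block $\ell$;
- $|\zeta|$, if $t\le\tau$.

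*Proof.* See Appendix A.1.

The next lemma is the key to the design. It says that each block can be decoded from the earlier ones, with arbitrarily weak interference from the later ones.

**Lemma 2.** Suppose that the schedule resolves the clustering. For each $\varepsilon\in(0,1]$ there is $K(\varepsilon)\ge1$ with the following property. For every $t\ge0$, every block $\ell$, and every value $\xi$ of that block, there are $2p+1$ sensors $i$ such that all $\zeta$ with $[\zeta]_\ell=\xi$ satisfy

$$
|\xi|\le\varepsilon\max_{h\ge\ell}|[\zeta]_h|+K(\varepsilon)\Big(\|\zeta\|_{i,t}+\max_{h<\ell}|[\zeta]_h|\Big). \tag{5}
$$

The function $K$ depends on the schedule only through $T$ and $c$.

*Proof.* See Appendix A.2.

## IV. Secure State Estimator

We first determine when attacks defeat every estimator, and then construct an estimator for all remaining cases.

### A. Attack analysis

A forged value or time-stamp from sensor $i$ can change $\hat x_i$, $P_i$, and the full KF. It cannot change the local filter of another sensor. Lemmas 1(b) and 2 therefore remain applicable to the computed filters of honest sensors. About a corrupted filter we use only $P_i\succeq0$.

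Below, $\hat x$, $\hat x_i$, and $\|\cdot\|_{i,t}$ are computed from the received data. The symbols $N(t)$ and $P(t)$ keep their attack-free meaning, and $\hat x^o(t)$ denotes the attack-free ("oracle") KF estimate.

**Theorem 1 (Fundamental limit).** Suppose that the system is not $2p$-sparse sampled detectable. Then, for every estimator, even one that knows the schedule, and every $M>0$,

$$
\sup_{t\ge0}\ \sup_{p\text{-sparse attacks}}\mathbb P\big(|\check x(t)-x(t)|\ge M\big)\ge\tfrac12 .
$$

Attacks that add deterministic signals to the measurements suffice.

*Proof.* See Appendix A.3.

### B. Secure fusion

The estimator maintains a backup estimate $z[k]$ and a trial radius $r[k]\ge1$. Both are updated at integer times of its own clock, by one *sweep* through the blocks.

During the sweep at time $k$, it holds a center $z$ and block radii $\rho_1,\dots,\rho_L$. With $r=r[k-1]$, define

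$$
J_i(x')=\frac{\|x'-\hat x_i(k)\|_{i,k}^2}{r}+\sum_{h=1}^L\frac{|[x'-z]_h|^2}{\rho_h^2}.
$$

To update block $\ell$, eliminate the other blocks by a Schur complement:

$$
\min\{J_i(x'):[x']_\ell=\xi\}=J_i^*+|G_i(\xi-\xi_i)|^2,
$$

where $J_i^*\ge0$ and $G_i$ is square and invertible. Let

$$
\mathcal P_i=\{\xi:\|G_i(\xi-\xi_i)\|_\infty^2\le n+1\}
$$

if $J_i^*\le n+1$, and let $\mathcal P_i=\varnothing$ otherwise. By construction,

$$
\{[x']_\ell:J_i(x')\le n+1\}\subset\mathcal P_i\subset\{[x']_\ell:J_i(x')\le(n+1)^2\}. \tag{6}
$$

The fused set is

$$
\mathcal X=\{\xi:\ \xi\in\mathcal P_i\text{ for at least }m-p\text{ sensors }i\}. \tag{7}
$$

Put $\alpha=e^{\|A\|}$ and $b=8\alpha^2$. For a chosen $\delta\in(0,1)$, put

$$
\gamma=\sqrt n+\sqrt{2\ln\frac{m}{(p+1)\delta}} .
$$

**Algorithm 1 (Secure fusion).** Start with $z[0]=0$ and $r[0]=1$. At each time $k=1,2,\dots$:

1. Set $\bar z=e^Az[k-1]$, $r=r[k-1]$, $z=\bar z$, and $\rho_1=\dots=\rho_L=r$.
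2. For $\ell=1,\dots,L$, form $\mathcal X$ from the current center and radii. If it is empty, stop: the sweep *fails*. Otherwise replace $[z]_\ell$ by a point of $\mathcal X$, and then set $\rho_\ell=1+\max_{\xi\in\mathcal X}|\xi-[z]_\ell|$.
3. If the sweep failed, set $z[k]=\bar z$ and $r[k]=br$. Otherwise set $z[k]=z$ and $r[k]=\max\{1,r/2\}$.

At any time $t$, with $k=\lfloor t\rfloor$, output

$$
\check x(t)=\begin{cases}\hat x(t),&\text{if }\|\hat x(t)-\hat x_i(t)\|_{i,t}\le\gamma\text{ for at least }m-p\text{ sensors},\\ e^{A(t-k)}z[k],&\text{otherwise.}\end{cases} \tag{8}
$$

The algorithm needs no advance knowledge of the schedule or of the constants $T,c$.

*Cost.* We count real arithmetic operations, including comparisons and square roots, with the block coordinates prepared offline. Forming all the sets $\mathcal P_i$ in a sweep costs $O(mn^4)$.

For a block of dimension $d$, the set $\mathcal X$ is a finite union of bounded polytopes. Each vertex of these polytopes solves $d$ independent equations among at most $2dm$ facet equations. There are at most $\binom{2dm}{d}\le(6m)^d$ such candidate points, and each can be computed and tested in $O(md^3)$ operations. The candidates that belong to $\mathcal X$ decide emptiness and supply $[z]_\ell$. They also give $\rho_\ell$, because a convex function on a polytope is maximized at a vertex. A sweep therefore costs

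$$
O\big(mn^4+nmg^3(6m)^g\big) \tag{9}
$$

operations, regardless of $p$, the time, the schedule, and the attack.

**Theorem 2 (Recovery of the KF).** For any schedule and any $t\ge0$, in the absence of attacks, $\mathbb P(\check x(t)=\hat x^o(t))\ge1-\delta$.

*Proof.* See Appendix A.4.

**Theorem 3 (Secure fusion).** Suppose that the schedule resolves the clustering used in Algorithm 1. There are a constant $\kappa$ and nonnegative random variables $\Xi(t)$, none of which depends on the attack or on $\delta$, such that the following hold.

(i) Under every $p$-sparse attack and for all $t\ge0$,

$$
\max\big\{|\check x(t)-x(t)|,\ |\check x(t)-\hat x^o(t)|\big\}\le\kappa\gamma+\Xi(t), \tag{10}
$$

where

$$
\sup_{t\ge0}\big(\mathbb E\,\Xi(t)^q\big)^{1/q}\le\kappa q\qquad\text{for all }q\ge1. \tag{11}
$$

(ii) In the absence of attacks, $\mathbb E|\check x(t)-x(t)|^2\le\operatorname{tr}P(t)+\kappa\sqrt\delta$ for all $t\ge0$.

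The constant $\kappa$ depends only on $A,C,Q,\Sigma,\bar R$, the block coordinates, and $T,c$.

*Proof.* See Appendix A.5.

**Corollary 1.** Under Assumption 1, the following are equivalent:

(a) a secure estimator exists;

(b) the system is $2p$-sparse sampled detectable;

(c) Algorithm 1 with the coarse clustering satisfies (10) and (11).

*Proof.* Theorem 1 gives (a)⇒(b), Theorem 3 gives (b)⇒(c), and Markov's inequality gives (c)⇒(a). ∎

**Remark 1.** The coarse clustering has $g\le2$ whenever the sums $\lambda_j+\lambda_l$, $j\le l$, of eigenvalues listed with multiplicity are distinct. This fails only on the zero set of a nonzero polynomial in the entries of $A$. Thus, for almost every $A$, a fusion step of $O(mn^4+m^3n)$ operations suffices for every $C$, $p$, and schedule that admit a secure estimator.

### C. A sharp bound on the sampling gaps

Given $T_1,\dots,T_m>0$, call a schedule *admissible* if, for each $i$, every closed interval of length $T_i$ in $[0,\infty)$ meets $\Gamma_i$. For this class the condition becomes algebraic, and the fine clustering suffices.

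**Theorem 4 (Nyquist–Hautus test).** Consider the following condition: whenever $A\varphi=\lambda\varphi$ with $\varphi\in\mathbb C^n\setminus\{0\}$ and $\operatorname{Re}\lambda\ge0$,

$$
\#\{i:\ C_i\varphi\ne0\ \text{ and }\ T_i|\operatorname{Im}\lambda|<\pi\}\ge2p+1. \tag{12}
$$

If it holds, every admissible schedule resolves the fine clustering, with common constants $T,c$. Theorem 3 then applies with one $\kappa$ for the whole class. If it fails, some admissible schedule has no secure estimator.

*Proof.* See Appendix A.6.

**Remark 2.** Let $O_i$ be the observability matrix of $(A,C_i)$. Suppose that the samples of sensor $i$ uniformly determine its observable part, meaning that $\langle\zeta\rangle_{i,t,T'}\ge c'|O_i\zeta|$ for some $T',c'>0$ and all $t,\zeta$. For the sufficiency part of Theorem 4, such a sensor can be counted whenever $C_i\varphi\neq0$, whatever its gaps (see Appendix A.6). If all sensors have this property, ordinary $2p$-sparse detectability is enough. If, in addition, geometric multiplicities equal one as in [1], the fine clustering has $g\le2$.

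## V. Analytical Examples

**Example 1 (Non-pathological sampling is not enough).** Let

$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C_i=[1\ \ 0],\qquad m=2p+1,
$$

and let every sensor sample at $t_k=k\pi+1-2^{-k}$, $k\ge0$. The system is $2p$-sparse observable, its eigenvalues are simple, and the gaps are bounded. The pathological intervals are the positive multiples of $\pi$, and no difference $t_k-t_j$ equals one of them. All four assumptions of [1] listed in Section I thus hold.

However, the unit-norm trajectory $u(s)=(\sin(s-1),\cos(s-1))^\top$ satisfies $\langle u(t_k)\rangle_{i,t_k,T}\le2^{-k}$ for all $i$ and $T$. Theorem 1, applied with attack budget zero, shows that even the oracle KF has unbounded error. Passing from a bound relative to the oracle KF to a uniform error bound, as in [1], therefore needs a further hypothesis such as (3).

**Example 2 (No sensor needs a bounded local estimate).** Let

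$$
A=\begin{bmatrix}0&0&0\\0&0&2\pi\\0&-2\pi&0\end{bmatrix}.
$$

Take $2p+1$ fast sensors with $C_i=[0\ \ 1\ \ 0]$ and $T_i<1/2$. Add $2p+1$ slow sensors with $C_i=[1\ \ 1\ \ 0]$ that sample at the integers, which is pathological.

The fast sensors do not see the first state, and the slow ones cannot separate it from the second. No local filter estimates it with bounded error. Nevertheless (12) holds, so Algorithm 1 with the fine clustering is secure, with $g=2$.

## VI. Conclusion

Under Assumption 1 and with a fixed corrupted set, sparse sampled detectability is exactly the condition for secure filtering against spatio-temporal attacks. One estimator attains this limit without knowing the schedule, at polynomial cost for almost every state matrix.

The constant $\kappa$ obtained here can be very large, and we make no claim that the size of the error under attack is optimal. We also do not know whether the exponential dependence on $g$ in (9) is necessary. Noise-dependent schedules and time-varying corrupted sets are not covered.

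## Appendix

### A.1. Proof of Lemma 1

(a) The two vectors are centered Gaussian, with covariances $P_i(t)$ and $P_i(t)-P(t)$. The second formula follows from the orthogonality of $x-\hat x$ to the data. Both covariances are at most $P_i(t)+I$, which proves the claim.

(b) Let $f$ be a row vector, and let $Y$ be any linear function of the samples of sensor $i$ up to $t$. Optimality of the conditional mean gives $fP_i(t)f^\top\le\mathbb E(fx(t)-Y)^2$. By Cauchy–Schwarz,

$$
|f\zeta|\le\big(|f|^2+\mathbb E(fx(t)-Y)^2\big)^{1/2}\|\zeta\|_{i,t}.
$$

For the first bound, take $f=C_ie^{A(s-t)}$ and $Y=y_i(s)$. Then

$$
fx(t)-Y=C_i\int_s^te^{A(s-s')}\,dw(s')-v_i(s).
$$

Both its variance and $|f|$ are uniformly bounded for $0\le t-s\le\tau$.

For the other two bounds, take $Y=0$ and let $f$ select a coordinate. The stable coordinates form an autonomous system with a Hurwitz matrix, so their variances are bounded for all $t$. Every coordinate has bounded variance on $[0,\tau]$. ∎

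### A.2. Proof of Lemma 2

For a stable block, Lemma 1(b) gives (5) for all $m\ge2p+1$ sensors. Now let block $\ell$ be $W_{a,j}$, and write $\sigma=\sigma_a$. We will choose $\tau\ge\max\{1,T\}$ depending on $\varepsilon$ but not on $t$ or $\xi$. Lemma 1(b) covers $t\le\tau$, so assume $t>\tau$.

Write $\zeta=\zeta^-+\zeta^+$, where $\zeta^-$ contains the blocks $h<\ell$ and $\zeta^+$ contains the rest. For $\zeta'\in W_{a',j'}$,

$$
e^{-A\tau}\zeta'=e^{-\sigma_{a'}\tau}e^{(\sigma_{a'}I-S)\tau}\sum_{l=0}^{j'-1}\frac{(-\tau)^l}{l!}Z^l\zeta' .
$$

Divide this by $\mu=e^{-\sigma\tau}(-\tau)^{j-1}/(j-1)!$ and use (4). By the ordering of the blocks, each block of $\zeta^+$ falls into one of three cases.

- If $\sigma_{a'}>\sigma$, the quotient decays exponentially in $\tau$, and so is $O(|\zeta'|/\tau)$.
- If $\sigma_{a'}=\sigma$ and $j'<j$, the quotient is $O(|\zeta'|/\tau)$.
- If $\sigma_{a'}=\sigma$, $j'=j$, and $a'\ge a$, the quotient is $e^{(\sigma I-S)\tau}Z^{j-1}\zeta'+O(|\zeta'|/\tau)$. Its leading term belongs to $U_{a'}$.

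Identify $\xi$ with a vector of $W_{a,j}$, and put $u=e^{(\sigma I-S)\tau}Z^{j-1}\xi\in U_a$. Summing over the blocks, and using the injectivity of $Z^{j-1}$ on $W_{a,j}$, we get

$$
e^{-A\tau}\zeta^+=\mu(u+u'+u''),\qquad u'\in U_a',\quad |u|\ge\frac{|\xi|}{b_1},\quad |u''|\le\frac{b_1|\zeta^+|}{\tau}. \tag{13}
$$

Here $b_1$ depends only on $A$ and the blocks.

The vector $u$ depends only on $\xi$ and $\tau$. Apply (3) to it in the window $[t-\tau,t-\tau+T]$. This selects $2p+1$ sensors, independently of the other blocks of $\zeta$. For each of them and each $\zeta$, that window contains a sample $s\in\Gamma_i$ with

$$
c|u|\le|C_ie^{A(s-t+\tau)}(u+u')| .
$$

By (13), the expression inside the absolute value equals

$$
\mu^{-1}C_ie^{A(s-t)}(\zeta-\zeta^-)-C_ie^{A(s-t+\tau)}u'' .
$$

Since $s\in[t-\tau,t]$, Lemma 1(b) yields

$$
\frac{c|\xi|}{b_1}\le\frac{\beta(\tau)\|\zeta\|_{i,t}+\|C\|e^{\|A\|\tau}|\zeta^-|}{|\mu|}+\frac{b_1\|C\|e^{\|A\|T}}{\tau}|\zeta^+| .
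$$

Each of $|\zeta^\pm|$ is at most $\sqrt n$ times its largest block norm. Choosing $\tau\ge\sqrt n\,b_1^2\|C\|e^{\|A\|T}/(c\varepsilon)$ gives (5). Finally, take the largest constant over the finitely many blocks. ∎

### A.3. Proof of Theorem 1

We construct a large perturbation of the state that needs little process noise and vanishes at every sample of $m-2p$ sensors. Fix $M,T>0$.

*Step 1: a nearly invisible trajectory.* Since the coarse clustering is not resolved, for each integer $j\ge1$ there are a time $t_j$, a unit vector $u_j$ in some $U_a$, and a set $\mathcal S$ of $m-2p$ sensors with $\langle u_j\rangle_{i,t_j,T}<1/j$ for $i\in\mathcal S$. Pass to a subsequence on which $a$ and $\mathcal S$ are fixed and $u_j\to u$. With $f_i(s)=C_ie^{As}u$,

$$
\max\{|f_i(s)|:s\in(\Gamma_i-t_j)\cap[0,T]\}\longrightarrow0\qquad(i\in\mathcal S). \tag{14}
$$

Let $\mathcal Z$ consist of all zeros in $[0,T]$ of those $f_i$, $i\in\mathcal S$, that are not identically zero. It is finite by analyticity.

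*Step 2: making it exactly invisible.* Take $h>0$ so small that the intervals $[s_0-2h,s_0+2h]$, $s_0\in\mathcal Z$, are disjoint. Define a continuous piecewise linear function $\theta:\mathbb R\to\mathbb R$ as follows. It equals $s_0$ on $[s_0-h,s_0+h]$, it is the identity outside the larger intervals, and it has slope two in between. Put

$$
\psi(s)=\frac sT\,e^{A\theta(s)}u,\qquad 0\le s\le T .
$$

Almost everywhere,

$$
\dot\psi-A\psi=\frac1Te^{A\theta}u+\frac sT(\dot\theta-1)Ae^{A\theta}u .
$$

We have $|\theta(s)-s|\le h$ and $|\dot\theta-1|\le1$, and $\dot\theta=1$ outside a set of measure $O(h)$. Use (4) and $\sigma_a\ge0$. As $h\to0$,

$$
\int_0^T|\dot\psi-A\psi|^2ds\to\frac1{T^2}\int_0^T|e^{As}u|^2ds\le\frac{b_0^2e^{2\sigma_aT}}{T},
\qquad
|\psi(T)|\to|e^{AT}u|\ge\frac{e^{\sigma_aT}}{b_0}.
$$

Fix $h$ so small that $\int_0^T|\dot\psi-A\psi|^2ds\le2b_0^4|\psi(T)|^2/T$.

If $f_i\not\equiv0$, then $|f_i|$ is bounded away from zero at the points of $[0,T]$ whose distance from its zeros in $[0,T]$ is at least $h$. By (14), we can therefore fix $j$ so large that, for every such $i\in\mathcal S$, each $s\in(\Gamma_i-t_j)\cap[0,T]$ is within $h$ of one of these zeros. At that sample, $C_i\psi(s)=(s/T)f_i(\theta(s))=0$. The same conclusion is immediate if $f_i\equiv0$.

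Let $t^*=t_j+T$. Define $\bar\psi=0$ on $[0,t_j]$ and $\bar\psi(s)=2M\psi(s-t_j)/|\psi(T)|$ on $[t_j,t^*]$. Then $|\bar\psi(t^*)|=2M$, and $C_i\bar\psi(s)=0$ for all $i\in\mathcal S$ and $s\in\Gamma_i\cap[0,t^*]$.

*Step 3: two indistinguishable attacks.* The path $x+\bar\psi$ solves (1) with the additional deterministic drift $\dot{\bar\psi}-A\bar\psi$ and the same initial state. By the Cameron–Martin formula, the relative entropy between the laws of $x+\bar\psi$ and $x$ on $[0,t^*]$ is

$$
\frac12\int_0^{t^*}\big|Q^{-1/2}(\dot{\bar\psi}-A\bar\psi)\big|^2ds\le\frac{4b_0^4M^2\|Q^{-1}\|}{T}.
$$

By Pinsker's inequality, their total variation distance is at most $\epsilon_T=b_0^2M\sqrt{2\|Q^{-1}\|/T}$.

Split $\mathcal I\setminus\mathcal S$ into sets $\mathcal C_1,\mathcal C_2$ of size $p$. Attack 1 adds $C_i\bar\psi(s)$ to the measurements in $\mathcal C_1$, and attack 2 subtracts $C_i\bar\psi(s)$ from those in $\mathcal C_2$. For the same measurement noise, attack 1 on the path $x$ and attack 2 on the path $x+\bar\psi$ produce identical data up to $t^*$.

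Any estimate is at distance at least $M$ from one of the two terminal states. Replacing the law of $x+\bar\psi$ by that of $x$, we obtain

$$
\mathbb P_1\big(|\check x(t^*)-x(t^*)|\ge M\big)+\mathbb P_2\big(|\check x(t^*)-x(t^*)|\ge M\big)\ge1-\epsilon_T ,
$$

where the subscript indicates the attack. Letting $T\to\infty$ proves the theorem. ∎

### A.4. Proof of Theorem 2

By Lemma 1(a) and Gaussian concentration, each sensor violates the inequality in (8) with probability at most

$$
\mathbb P(\chi_n^2>\gamma^2)\le e^{-(\gamma-\sqrt n)^2/2}=\frac{(p+1)\delta}{m}.
$$

The KF estimate is rejected only if at least $p+1$ sensors violate it. Markov's inequality bounds the probability of this event by $\delta$. ∎

### A.5. Proof of Theorem 3

We need two supporting results.

**Lemma 3.** Given $K:(0,1]\to[1,\infty)$ and $L$, there is a function $K_L$ with the following property. Suppose that nonnegative numbers $D,\nu,d_1,\dots,d_L$ satisfy

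$$
d_\ell\le\varepsilon D+K(\varepsilon)\Big(\nu+\max_{h<\ell}d_h\Big)\qquad\text{for all }\ell\text{ and all }\varepsilon\in(0,1]. \tag{15}
$$

Then $\max_\ell d_\ell\le\eta D+K_L(\eta)\nu$ for every $\eta\in(0,1]$.

*Proof.* Use induction on $L$, starting with $K_1=K$. Put $\eta'=\eta/(2K(\eta/2))$. The induction hypothesis gives $\max_{h<L}d_h\le\eta'D+K_{L-1}(\eta')\nu$. Substituting this into (15) with $\varepsilon=\eta/2$ proves the claim with $K_L(\eta)=K(\eta/2)(1+K_{L-1}(\eta'))$. ∎

**Lemma 4.** Suppose that the schedule resolves the clustering. For the sweep at time $k$, write $\bar d=|\bar z-x(k)|$, $r=r[k-1]$, and $N=N(k)$. The following hold under every $p$-sparse attack, with constants independent of the time and the attack.

(a) If the sweep fails, then $r<\max\{N^2,\bar d\}$.

(b) For each $\eta\in(0,1]$ there is $H_\eta$ such that, if the sweep succeeds,

$$
|z[k]-x(k)|\le\eta(\bar d+r)+H_\eta(1+N).
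$$

(c) There is $\kappa_0$, independent of $\gamma$, such that any $x'$ with $\|x'-\hat x_i(t)\|_{i,t}\le\gamma$ for at least $m-p$ sensors satisfies $|x'-x(t)|\le\kappa_0(\gamma+N(t))$.

*Proof.* In (a) and (b), write $x=x(k)$.

(a) Suppose that $r\ge\max\{N^2,\bar d\}$. Initially $|[x-z]_h|\le\rho_h$ for all $h$. As long as this holds, $J_i(x)\le1+L\le n+1$ for every honest sensor. By (6), $[x]_\ell\in\mathcal X$. Hence $\mathcal X$ is nonempty, and the update preserves the inequalities. The sweep succeeds.

(b) Put $D=\bar d+r$ and $\nu=\sqrt r+N\ge1$. Let $d_\ell$ be the value of $|[z-x]_\ell|+\rho_\ell$ after block $\ell$ is updated. Before that update, this quantity is at most $D$.

Consider the update of block $\ell$, and take any $\xi\in\mathcal X$. Lemma 2, applied to $\xi-[x]_\ell$ and the authentic schedule, selects $2p+1$ sensors. At most $p$ of them are corrupted, and at most $p$ have $\xi\notin\mathcal P_i$. So one of them is honest and has $\xi\in\mathcal P_i$.

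For this sensor, (6) supplies $x'$ with $[x']_\ell=\xi$ and $J_i(x')\le(n+1)^2$. The vector $\zeta=x'-x$ then satisfies

$$
\|\zeta\|_{i,k}\le(n+1)\nu,\qquad |[\zeta]_h|\le\begin{cases}(n+1)d_h,&h<\ell,\\(n+1)D,&h\ge\ell.\end{cases}
$$

By (5), every $\xi\in\mathcal X$ lies within distance

$$
B=(n+1)\Big(\varepsilon D+K(\varepsilon)\big(\nu+\max_{h<\ell}d_h\big)\Big)
$$

of $[x]_\ell$. Consequently $d_\ell\le3B+1$. This holds for every $\varepsilon\in(0,1]$. Since $\nu\ge1$, we obtain (15) with $K(\varepsilon)$ replaced by $1+3(n+1)K(\varepsilon/(3n+3))$.

Lemma 3, applied with $\eta/(2\sqrt n)$, gives a constant $H$ such that

$$
|z[k]-x|\le\sqrt n\max_\ell d_\ell\le\tfrac\eta2D+H(\sqrt r+N).
$$

The inequality $H\sqrt r\le\eta r/2+H^2/(2\eta)$ completes (b).

(c) Put $\zeta=x'-x(t)$. For each $\ell$, the same counting argument gives an honest sensor that satisfies (5) for $\xi=[\zeta]_\ell$ and has $\|\zeta\|_{i,t}\le\gamma+N(t)$. Thus (15) holds with $d_\ell=|[\zeta]_\ell|$, $D=|\zeta|$, and $\nu=\gamma+N(t)$. Lemma 3 with $\eta=1/(2\sqrt n)$ gives $|\zeta|\le|\zeta|/2+\sqrt nK_L(\eta)\nu$, which proves (c). ∎

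*Proof of Theorem 3.* Define

$$
E_k=|z[k]-x(k)|,\qquad\Delta_k=|x(k)-e^Ax(k-1)|,\qquad\Phi_k=\frac{E_k^2}{r[k]}+\frac{r[k]}{b^2}.
$$

We show that $\Phi_k$ contracts, up to noise terms, whether or not the sweep succeeds. In the notation of Lemma 4, $\bar d\le\alpha E_{k-1}+\Delta_k$. Since $r\ge1$ and $b=8\alpha^2$,

$$
\frac{\bar d^2}{r}\le\frac b4\,\frac{E_{k-1}^2}{r}+2\Delta_k^2 . \tag{16}
$$

If the sweep fails, Lemma 4(a) implies $r\le N^2+\bar d^2/r$. With (16) and $b\ge8$, this gives

$$
\Phi_k=\frac{\bar d^2}{br}+\frac rb\le\frac2b\,\frac{\bar d^2}{r}+\frac{N^2}{b}\le\frac12\Phi_{k-1}+\Delta_k^2+N^2 .
$$

If it succeeds, apply Lemma 4(b) with $\eta=1/(5b)$, so that $6\eta^2\le1/(4b^2)$. Since $r[k]=\max\{1,r/2\}$,

$$
\begin{aligned}
\Phi_k&\le6\eta^2\frac{\bar d^2}{r}+6\eta^2r+3H_\eta^2(1+N)^2+\frac{r/2+1}{b^2}\\
&\le\frac34\Phi_{k-1}+\Delta_k^2+3H_\eta^2(1+N)^2+1 .
\end{aligned}
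$$

Iterating these two bounds, we find a constant $\kappa_1$ such that

$$
\Phi_k\le\bar\Phi_k:=\big(\tfrac34\big)^k\big(1+|x(0)|^2\big)+\kappa_1\sum_{j=1}^k\big(\tfrac34\big)^{k-j}\big(1+N(j)^2+\Delta_j^2\big).
$$

The arithmetic–geometric mean inequality gives $E_k\le b\Phi_k/2$. Hence, for $k=\lfloor t\rfloor$, the error of the backup estimate $e^{A(t-k)}z[k]$ is at most

$$
\Xi_0(t)=\tfrac12\alpha b\,\bar\Phi_k+|x(t)-e^{A(t-k)}x(k)| .
$$

If (8) selects the KF instead, Lemma 4(c) bounds the error by $\kappa_0(\gamma+N(t))$. Thus (10) holds for $\kappa\ge\kappa_0$, with

$$
\Xi(t)=\Xi_0(t)+\kappa_0N(t)+|x(t)-\hat x^o(t)| .
$$

This variable involves neither the attack nor $\delta$.

Each of $N(j)^2$, $\Delta_j^2$, and $|x(0)|^2$ is bounded by a sum of at most $mn$ squares of centered Gaussian variables with uniformly bounded variances. Their $L^q$ norms are therefore $O(q)$. By Minkowski's inequality, so is that of $\Xi_0(t)$, uniformly in $t$.

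Comparing the oracle KF with the backup estimate in the attack-free run gives $\operatorname{tr}P(t)\le\mathbb E\,\Xi_0(t)^2$. So the Gaussian vector $x(t)-\hat x^o(t)$ has uniformly bounded covariance, and (11) follows.

For (ii), assume that there is no attack. Since $\check x(t)$ is a function of the data, orthogonality gives

$$
\mathbb E|\check x(t)-x(t)|^2=\operatorname{tr}P(t)+\mathbb E|\check x(t)-\hat x^o(t)|^2 .
$$

The last difference vanishes unless the backup is selected, in which case its norm is at most $\Xi(t)$. By Theorem 2 and Cauchy–Schwarz, its second moment is at most $\sqrt\delta\,(\mathbb E\,\Xi(t)^4)^{1/2}$. Enlarging $\kappa$ completes the proof. ∎

### A.6. Proof of Theorem 4

We use two classical facts.

- *Duffin–Schaeffer inequality* [19]. If an entire function $f$ of exponential type at most $\omega$ is real on $\mathbb R$ and satisfies $|f|\le F$ there, then $f'^2+\omega^2f^2\le\omega^2F^2$ on $\mathbb R$. For $F>0$, it follows that $\arccos(f/F)$ is $\omega$-Lipschitz.
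- *Almost periodicity* [20]. For a finite set $\Omega\subset\mathbb R$ and $\epsilon>0$, there is $l$ such that every interval of length $l$ contains a point $\tau$ with $\sum_{\varpi\in\Omega}|e^{\mathrm i\varpi\tau}-1|\le\epsilon$.

*Sufficiency.* Fix a fine cluster $\Lambda_a=\{\lambda,\bar\lambda\}$, where $\lambda=\sigma+\mathrm i\omega$ and $\omega\ge0$. Any nonzero $u\in U_a$ can be written as $u=\operatorname{Re}\varphi$ with $A\varphi=\lambda\varphi$ and $|\varphi|\ge|u|$. If $\omega=0$, take $\varphi=u$.

Let $i$ be a sensor counted in (12), and let $u'\in U_a'$. By the ordering of the fine clusters,

$$
f(s)=e^{-\sigma s}C_ie^{As}(u+u')=\sum_{\varpi\in\Omega}f_\varpi e^{\mathrm i\varpi s},
$$

where $\Omega\subset[-\omega,\omega]$ is a finite set determined by $A$ and the cluster. The vector $u'$ does not contribute at frequency $\omega$, so $|f_\omega|\ge|C_i\varphi|/2$. Put $F=\sup_{\mathbb R}|f|$. Each $f_\varpi$ is the mean value of $f(s)e^{-\mathrm i\varpi s}$, so $|f_\varpi|\le F$. In particular, $F\ge|C_i\varphi|/2>0$.

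Let $\vartheta_i=(\pi-\omega T_i)/4>0$, and take $l_i$ from the almost periodicity statement with $\epsilon=(1-\cos\vartheta_i)/2$. Choose a point at which $|f|\ge(1-\epsilon)F$. Translating it by a suitable $\tau$ changes $f$ by at most $\epsilon F$, and gives

$$
s_0\in[T_i/2,\ T_i/2+l_i]\quad\text{with}\quad|f(s_0)|\ge F\cos\vartheta_i .
$$

After a change of sign, assume that $f(s_0)>0$.

For any $t\ge0$, admissibility gives a sample $t+s\in\Gamma_i$ with $|s-s_0|\le T_i/2$. The Lipschitz bound gives

$$
\arccos\frac{f(s)}F\le\vartheta_i+\frac{\omega T_i}2=\frac\pi2-\vartheta_i .
$$

Since $s\in[0,T_i+l_i]$ and $e^{\sigma s}\ge1$, we conclude that

$$
\langle u+u'\rangle_{i,t,T}\ge\tfrac12\sin(\vartheta_i)\,|C_i\varphi|\qquad\text{for }T\ge T_i+l_i. \tag{17}
$$

Among the sensors with $\omega T_i<\pi$, consider the $(2p+1)$-th largest value of $|C_i\varphi|$. It is continuous in $\varphi$ and, by (12), positive on the unit sphere of the eigenspace. By compactness, it is at least a positive constant times $|\varphi|$.

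Together with (17), this gives (3). There are finitely many clusters and sensors, so $T$ and $c$ can be chosen to depend only on $A$, $C$, $p$, and $T_1,\dots,T_m$.

For Remark 2, note that the spectral projector of $\lambda$ is a polynomial in $A$. It maps $u+u'$ to $\varphi/2$, or to $\varphi$ when $\omega=0$. By Cayley–Hamilton, $|C_i\varphi|$ is at most a constant times $|O_i(u+u')|$. A sensor as in Remark 2 therefore satisfies (17) with other positive constants, and the rest of the argument is unchanged.

*Necessity.* Suppose that (12) fails for $(\lambda,\varphi)$.

If $\lambda$ is real, let $u$ be a nonzero one of $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$. At most $2p$ sensors have $C_ie^{As}u\not\equiv0$, whatever the schedule.

Otherwise, put $\omega=|\operatorname{Im}\lambda|$ and $u=\operatorname{Re}\varphi\ne0$. If $C_i\varphi\ne0$, the zeros of $C_ie^{As}u=\operatorname{Re}(C_i\varphi\,e^{\lambda s})$ form an arithmetic progression with step $\pi/\omega$. Let each such sensor with $T_i\ge\pi/\omega$ sample at the nonnegative zeros, and let all other sensors sample periodically with period $T_i$. This schedule is admissible.

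In both cases, at most $2p$ sensors have $\langle u\rangle_{i,0,T}>0$, for any $T$. The coarse clustering is not resolved, and Theorem 1 applies. ∎
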